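\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Xs}{\mathbb{X}^{\odot}}
\newcommand{\PB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step (#1):} \emph{#2}}

\begin{document}
\title[Exact controllability by integrable controls]{Exact controllability of evolution equations and impulsive inclusions by integrable controls:\\ the endpoint of Triggiani's theorem}
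\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Exact controllability, integrable controls, evolution family, Hautus test, impulsive functional differential inclusion}
\subjclass[2020]{93B05, 93C25, 34K09, 47D06}

\begin{abstract}
By a theorem of Triggiani, an infinite dimensional system with a compact semigroup and a bounded control operator $B$ is never exactly controllable by controls in $L^p$, $p>1$. In this paper, we settle the case $p=1$. First, for compact semigroups and compact parabolic evolution families in reflexive spaces, we show that exact controllability by $L^1$ controls holds if and only if the system is approximately controllable and the range of $B$ has finite codimension. In a general Banach space, this criterion is valid for every $B$ precisely when the quotient map of the dual space modulo the sun dual is strictly singular. Next, we drop compactness. We obtain Kalman and Hautus criteria for analytic semigroups in reflexive spaces. For arbitrary $C_0$-semigroups with Hilbert state and control spaces, we characterize exact controllability in some finite time by a Hautus inequality and a range condition. Moreover, we prove that the first criterion is also necessary and sufficient for impulsive inclusions with infinite delay in separable reflexive spaces, when the evolution family is compact, the multi-valued term is convex valued, upper hemicontinuous and integrably bounded, and the impulses are continuous and bounded. Finally, we apply the results to heat equations.
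\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Diffusion processes with memory, sudden jumps and set-valued constitutive laws are modelled by impulsive functional evolution inclusions. One may try to steer such a process to a given target exactly, or only approximately. The literature deals almost entirely with the second problem, because of a theorem of Triggiani \cite{T1,T2} (see also \cite[Section 5.3.2]{Tre}). If the semigroup is compact and the control operator is bounded, then the input map is compact on $L^p$ for $p>1$, so it cannot map onto an infinite dimensional space. Hern\'andez and O'Regan \cite{HO} pointed out that several published theorems on exact controllability therefore apply only in finite dimensions.

Arora, Mohan and Dabas \cite{AMD} studied the inclusion
\begin{equation}\label{inc}
\left\{
\begin{aligned}
x'(t)&\in A(t)x(t)+Bu(t)+F(t,x_t),\quad t\in J=[0,T],\ t\ne\tau_k,\\
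\Delta x|_{t=\tau_k}&=I_k(x(\tau_k)),\quad k=1,\dots,m,\\
x_0&=\phi\in\PB,
\end{aligned}
\right.
\end{equation}
in a separable reflexive space $\X$. Here $0<\tau_1<\dots<\tau_m<T$, the history $x_t(\theta)=x(t+\theta)$ lies in a phase space $\PB$, the operator $B$ is bounded, and $A(\cdot)$ generates a compact evolution family $U(t,s)$. They gave sufficient conditions for approximate controllability by $L^2$ controls; see \cite{JAM} for recent work in the same direction. They also stressed that the operator
\begin{equation}\label{G}
G:L^1(J;\X)\to C(J;\X),\qquad (Gh)(t)=\int_0^tU(t,s)h(s)\dd s,
\end{equation}
is not compact in general, although it is compact on integrably bounded sets.

This observation is our starting point. Since $G$ is not compact, Triggiani's argument says nothing about controls in $L^1$, which is the natural class when the cost is the total amount of fuel. Indeed, it is elementary that every system with $B=I$ is exactly controllable by such controls. Since $G$ is compact on integrably bounded sets, the nonlinear term in \eqref{inc} is still a compact perturbation. It is thus natural to ask which systems are exactly controllable by $L^1$ controls.

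We are not aware of an earlier answer, even for linear equations. For bilinear systems, the case $p=1$ was treated in \cite{BCC,Di}, and there the obstruction persists. For linear systems, rank and spectral criteria are known when $A$ is bounded \cite{KR,Ta}, and resolvent criteria are known when $A$ is skew-adjoint \cite{BZ,Mi}. Hautus conditions for other generators were studied in \cite{RW,JZ}. However, in Hilbert spaces, exact controllability by $L^2$ controls through a bounded operator forces the semigroup to be onto \cite{LW}, and this excludes diffusion.

In this work, we answer the question for arbitrary $C_0$-semigroups and for the parabolic evolution families used in \cite{AMD}. In the following summary, $B$ is bounded and exact controllability refers to $L^1$ controls.
\begin{enumerate}
\item If $\X$ is reflexive, then the linear system is exactly controllable if and only if every target is reached by one impulse at time $T$ together with a control that vanishes on a fixed interval $(s,T]$. In the parabolic case, finitely many impulses suffice (Theorem \ref{thm:imp}).
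\item If $\X$ is reflexive and the evolution family is compact, then
\begin{equation}\label{crit}
\text{exact controllability}\iff
\left\{\begin{array}{l}\text{approximate controllability, and}\\ \dim(\X/\Ran B)<\infty\end{array}\right.
\end{equation}
(Theorem \ref{thm:comp}). Without reflexivity, we determine exactly when \eqref{crit} holds for every $B$ (Theorem \ref{thm:sharp}). It fails for the heat equation in $L^1(0,\pi)$, which is exactly controllable from every dense open set.
\item For an analytic semigroup in a reflexive space, compact or not, exact controllability is equivalent to Kalman's rank condition for a resolvent of $A$, and to the Hautus condition on $\mathbb C\cup\{\infty\}$ (Theorem \ref{thm:an}). For any $C_0$-semigroup $S(\cdot)$ with Hilbert state and control spaces, exact controllability in some time is equivalent to a uniform Hautus inequality together with $\X=\Ran B+\Ran S(\delta)$ for some $\delta>0$ (Theorem \ref{thm:hil}).
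\item Under hypotheses of the type used in \cite{AMD}, the inclusion \eqref{inc} is exactly controllable if and only if its linear part satisfies the right hand side of \eqref{crit}. More generally, we find all surjective linear outputs that can be prescribed exactly while the state is controlled approximately (Theorem \ref{thm:inc}).
\end{enumerate}
For semigroups in reflexive spaces, the boundedness of $B$ is no restriction, since every $L^1$-admissible control operator is bounded \cite{We}.

The key step is a gliding hump construction, modelled on the proof of Baillon's theorem on maximal regularity \cite{Ba}. In Hilbert spaces, we combine it with the Plancherel argument of \cite{BZ,Mi}, to which we add a Gaussian weight in time. The sufficiency part of \eqref{crit} is a standard compactness--uniqueness argument (cf. \cite{DO}).

The paper is organized as follows. Section \ref{pre} collects the tools. Section \ref{lin} treats the linear system, and Section \ref{semi} treats the inclusion \eqref{inc}. In Section \ref{app}, we discuss three examples.

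\section{Preliminaries}\label{pre}
Throughout, $\X$, $\Y$ and $\UU$ are Banach spaces and $B\in\mathcal L(\UU,\X)$. Reflexivity is assumed only where it is stated. The \emph{corank} of a bounded operator $P$ is the codimension of its range $\Ran P$. An operator is \emph{strictly singular} if it is bounded below on no infinite dimensional subspace. The letter $c$ denotes constants that may change from line to line. We write $PC(J;\X)$ for the functions that are continuous off $\{\tau_1,\dots,\tau_m\}$ and are left continuous with right limits at these points, with the supremum norm.

\subsection{Ranges of operators}
We use the following classical facts. For (1) and (2) see \cite[Chapter IV, \S5]{Ka}, for (3) see \cite[Proposition 2.c.4]{LT}, and for (4) see \cite{BG}.

\begin{lem}\label{lem:op}
Let $P,P_1,\dots,P_n$ be bounded operators from Banach spaces into $\Y$.
\begin{enumerate}
\item $\sum_i\Ran P_i=\Y$ if and only if $\|y^*\|\le M\sum_i\|P_i^*y^*\|$ for some $M$ and all $y^*\in\Y^*$.
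\item $P$ has finite corank if and only if $P^*$ is bounded below on a closed subspace of finite codimension, if and only if $\Ran P+\Ran H=\Y$ for some compact operator $H$. In this case $\Ran P$ is closed.
\item If $P$ is bounded below on no closed subspace of finite codimension, then for every $\eps>0$ there is an infinite dimensional closed subspace on which $P$ has norm at most $\eps$.
\item If $P$ is onto, then it has a continuous, possibly nonlinear, right inverse $\Theta$ with $\|\Theta(y)\|\le c\|y\|$.
\end{enumerate}
\end{lem}

\subsection{Multi-valued maps}
A multi-valued map $\Phi$ with values in a real Banach space $\X$ is \emph{upper hemicontinuous} (u.h.c.) if $\psi\mapsto\sup_{v\in\Phi(\psi)}\langle v,x^*\rangle$ is upper semicontinuous for every $x^*\in\X^*$.

\begin{theorem}[\cite{Gl}]\label{thm:fix}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every map $\Gamma:\mathcal K\multimap\mathcal K$ with nonempty convex values and closed graph has a fixed point.
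\end{theorem}

\subsection{Evolution family}
The following assumption is in force in the whole paper.

\begin{Assumption}\label{ass:A}
One of two cases occurs. In the \emph{autonomous case}, $A(t)\equiv A$ generates a $C_0$-semigroup $S(\cdot)$, and $U(t,s)=S(t-s)$. In the \emph{parabolic case}, the following conditions hold (in the complexification, if $\X$ is real).
\begin{enumerate}
\item[(R1)] The operators $A(t)$, $t\in J$, are closed and have a common dense domain.
\item[(R2)] For $\operatorname{Re}\lambda\ge0$, the resolvent exists and $\|(\lambda-A(t))^{-1}\|\le c/(1+|\lambda|)$.
\item[(R3)] $\|(A(t)-A(s))A(r)^{-1}\|\le c|t-s|^{\vartheta}$ for some $\vartheta\in(0,1]$ and all $r,s,t\in J$.
\end{enumerate}
\end{Assumption}

In the parabolic case, \cite[Chapter 5, Theorem 6.1]{Pa} gives a strongly continuous family with $U(s,s)=I$ and $U(t,r)U(r,s)=U(t,s)$, such that
\[
\partial_tU(t,s)=A(t)U(t,s),\qquad \|A(t)U(t,s)\|\le c/(t-s)\qquad(s<t).
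\]
In both cases we fix $C$ with $\|U(t,s)\|\le C$ for $0\le s\le t\le T$. The family is called \emph{compact} if $U(t,s)$ is compact for $s<t$. In the parabolic case this holds when the operators $A(t)^{-1}$ are compact, which is condition (R4) of \cite{AMD}.

Let $S_t(\cdot)$ be the semigroup generated by $A(t)$. We put
\[
V(t)=U(T,t)^*,\qquad \Xs=\Big\{x^*\in\X^*:\lim_{t\uparrow T}\|V(t)x^*-x^*\|=0\Big\},
\]
and we denote by $Q:\X^*\to\X^*/\Xs$ the quotient map.

\begin{lem}\label{lem:ev}
We have $\|U(t,s)-S_t(t-s)\|\to0$ uniformly as $t-s\downarrow0$. Consequently:
\begin{enumerate}
\item $\Xs$ is the sun dual of $S_T(\cdot)$, that is, the subspace on which $S_T(\cdot)^*$ is strongly continuous. It equals $\overline{D(A(T)^*)}$, and it equals $\X^*$ if $\X$ is reflexive.
\item In the parabolic case, $V$ is continuous in operator norm on $[0,T)$.
\end{enumerate}
\end{lem}

\begin{proof}
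The first assertion needs proof only in the parabolic case. For $v\in\X$, the function $r\mapsto S_s(t-r)U(r,s)v$ has on $(s,t)$ the derivative $S_s(t-r)(A(r)-A(s))U(r,s)v$, of norm at most $c(r-s)^{\vartheta-1}\|v\|$. Hence $\|U(t,s)-S_s(t-s)\|\le c(t-s)^\vartheta$. By (R2), (R3) and the resolvent identity,
\[
\|(\lambda-A(t))^{-1}-(\lambda-A(s))^{-1}\|\le c|t-s|^\vartheta/(1+|\lambda|)
\]
on a sector of half-angle greater than $\pi/2$. The Dunford integral then gives $\|S_t(\tau)-S_s(\tau)\|\le c|t-s|^\vartheta$ for all $\tau>0$, and the first assertion follows.

Taking $t=T$ identifies $\Xs$ with the sun dual. The rest of (1) is standard \cite[Section II.2.6]{EN}. For (2), let $t_0<r<T$. For $t$ near $t_0$, the operator $U(T,t)$ differs from $U(T,r)S_r(r-t)$ by at most $c(r-t)^\vartheta$ in norm. The latter is norm continuous in $t$, because $S_r(\cdot)$ is analytic. Now let $r\downarrow t_0$.
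\end{proof}

The next lemma is the compactness property of \eqref{G} used in \cite[Section 3]{AMD}.

\begin{lem}\label{lem:G}
Let the evolution family be compact and $0\le\gamma\in L^1(J)$. Then $G$ maps
\[
\mathcal W_\gamma=\{f\in L^1(J;\X):\|f(t)\|\le\gamma(t)\text{ a.e.}\}
\]
into a compact subset of $C(J;\X)$. In particular, $G$ is weak-to-norm continuous on $\mathcal W_\gamma$.
\end{lem}

\begin{proof}
For $f\in\mathcal W_\gamma$ and $s<t$, we have $\|(Gf)(t)-U(t,s)(Gf)(s)\|\le C\int_s^t\gamma$. Letting $s\uparrow t$ shows that the values at each fixed $t$ form a totally bounded set. Letting $s$ run through a fine partition of $J$ then shows that $G\mathcal W_\gamma$ is totally bounded.
\end{proof}

\subsection{Phase space}
The phase space $\PB$ is a seminormed linear space of functions from $(-\infty,0]$ into $\X$. We require the following whenever $x_0\in\PB$ and $x|_J\in PC(J;\X)$.
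\begin{enumerate}
\item[(A1)] For $t\in J$, we have $x_t\in\PB$ and $\|x_t\|_\PB\le c(\|x_0\|_\PB+\sup_{0\le s\le t}\|x(s)\|)$, with $c$ independent of $x$ and $t$.
\item[(A2)] The map $J\ni t\mapsto x_t\in\PB$ is continuous off a finite set.
\end{enumerate}
Axiom (A2) is not listed in \cite{AMD}; we use it to construct selections. Both axioms hold for the seminorm $\int_{-\infty}^0e^{\nu\theta}\|\psi(\theta)\|\dd\theta$, $\nu>0$, which is, up to a constant factor, the one in the example of \cite{AMD}. They also hold if $\|\psi(0)\|$ is added to this seminorm.

\section{Exact controllability of the linear system}\label{lin}
In this section, we study the system
\begin{equation}\label{linear}
x'(t)=A(t)x(t)+Bu(t),\qquad t\in J,
\end{equation}
whose input map is
\[
L_T:L^1(J;\UU)\to\X,\qquad L_Tu=\int_0^TU(T,t)Bu(t)\dd t.
\]

\begin{Def}
The system \eqref{linear} is \emph{exactly $L^1$-controllable} on $J$ if $L_T$ is onto, and \emph{approximately controllable} on $J$ if $L_T$ has dense range.
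\end{Def}

Since $L^2$ is dense in $L^1$, the second notion is the usual one. For $0<s\le T$, we set
\[
|x^*|_s=\sup_{0\le t\le s}\|B^*V(t)x^*\|,\qquad x^*\in\X^*.
\]

\begin{lem}\label{lem:dual}
The norm of the functional $u\mapsto\langle L_Tu,x^*\rangle$ on the $L^1$ controls supported in $[0,s]$ equals $|x^*|_s$. In particular, $\|L_T^*x^*\|=|x^*|_T\ge\|B^*x^*\|$.
\end{lem}

\begin{proof}
The norm is clearly at most $|x^*|_s$. If $v\in\UU$ and the intervals $E\subset[0,s]$ shrink to $t$, then $L_T(|E|^{-1}\mathbf 1_Ev)\to U(T,t)Bv$. This gives the opposite inequality.
\end{proof}

\subsection{Reduction to a terminal impulse}
The next lemma is the key step. It concerns functionals that are observed only shortly before the time $T$, and not at $T$ itself. Many of them can be added together while the supremum $|\cdot|_T$ stays bounded.

\begin{lem}\label{lem:hump}
Let $Z\subset\X^*$ be a linear subspace on which $\|x^*\|\le M|x^*|_T$. Suppose that for every $s\in(0,T)$ and $\eps>0$ there is a unit vector $x^*\in Z\cap\Xs$ with $\|B^*x^*\|\le\eps$ and $|x^*|_s\le\eps$.
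\begin{enumerate}
\item Then $\X$ is not reflexive.
\item If these vectors can be chosen so that also $\sup_{t\le s}\|V(t)x^*\|\le\eps$, then $Q$ is not strictly singular.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\eps_j=2^{-j-3}$ for $j\ge1$, so that $\sum_j\eps_j=1/8$.

\step{1}{Construction of a series.} Let $s_1=T/2$. Given $s_j$, choose a unit vector $x_j^*\in Z\cap\Xs$ as in the hypothesis, for $s=s_j$ and $\eps=\eps_j$. Since $x_j^*\in\Xs$, there is $s_{j+1}\in((s_j+T)/2,T)$ such that
\begin{equation}\label{late}
\|V(t)x_j^*-x_j^*\|\le\eps_j\quad\text{for } s_{j+1}\le t\le T.
\end{equation}
Then $s_j\uparrow T$, and $\|B^*V(t)x_j^*\|\le(1+\|B\|)\eps_j$ whenever $t\notin(s_j,s_{j+1})$. Each $t\in J$ lies in at most one of these intervals. Therefore
\[
\sum_j\|B^*V(t)x_j^*\|\le K:=C\|B\|+1+\|B\|,\qquad t\in J.
\]
The inequality on $Z$ gives $\|\sum_{j\le n}a_jx_j^*\|\le MK\|a\|_\infty$ for all $a\in\ell^\infty$ and all $n$. Hence $\sum_j|\langle x,x_j^*\rangle|\le MK\|x\|$ for $x\in\X$. So the series $\Lambda a=\sum_ja_jx_j^*$ converges weak$^*$, and
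\begin{equation}\label{upper}
\|\Lambda a\|\le MK\|a\|_\infty .
\end{equation}

\step{2}{Proof of (1).} If $\X$ were reflexive, every subseries of $\sum_jx_j^*$ would converge weakly. By the Orlicz--Pettis theorem, the series would converge in norm. This is impossible, since $\|x_j^*\|=1$.

\step{3}{Proof of (2).} We now also have $\|V(t)x_j^*\|\le\eps_j$ for $t\le s_j$. Let $D_k=V(s_{k+1})-V(s_k)$. Together with \eqref{late}, this bound gives
\[
\|D_kx_j^*\|\le2\eps_j\quad(j\ne k),\qquad \|D_kx_k^*-x_k^*\|\le2\eps_k .
\]
The operator $D_k$ is weak$^*$ continuous, so $\|D_k\Lambda a\|\ge|a_k|-\frac14\|a\|_\infty$. Moreover, $\|D_k\|\le2C$ and $D_k\to0$ strongly on $\Xs$. It follows that
\[
2C\|Q\Lambda a\|\ge\limsup_{k\to\infty}\|D_k\Lambda a\|\ge\limsup_{k\to\infty}|a_k|-\tfrac14\|a\|_\infty .
\]
The periodic sequences form an infinite dimensional space, on which the right hand side equals $\frac34\|a\|_\infty$. Thus $\Lambda$ is injective on this space and, by \eqref{upper}, $Q$ is bounded below on its image.
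\end{proof}

We state the next results for an output $\Pi x(T)$. The choice $\Pi=I$ corresponds to exact $L^1$-controllability.

\begin{theorem}\label{thm:imp}
Let $\X$ be reflexive and $\Pi\in\mathcal L(\X,\Y)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\Pi L_T$ is onto.
\item[(ii)] There is $s\in(0,T)$ such that every element of $\Y$ has the form $\Pi(Bv+L_Tu)$, where $v\in\UU$ and $u\in L^1(J;\UU)$ vanishes on $(s,T]$.
\end{enumerate}
They imply that
\begin{equation}\label{range}
\Y=\Ran\Pi B+\Ran\Pi U(T,s).
\end{equation}
In the parabolic case, they are also equivalent to the following statement.
\begin{enumerate}
\item[(iii)] $\Y=\Ran\Pi B+\sum_{i=1}^n\Ran\Pi U(T,t_i)B$ for finitely many times $t_i\in[0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:op}(1) and \ref{lem:dual}, statement (i) means that $\|y^*\|\le c|\Pi^*y^*|_T$ on $\Y^*$. Likewise, (ii) means that for some $s$ and $M$,
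\begin{equation}\label{obs}
\|y^*\|\le M\big(\|B^*\Pi^*y^*\|+|\Pi^*y^*|_s\big),\qquad y^*\in\Y^*.
\end{equation}
Hence (ii) implies (i), and in the same way (iii) implies (i).

Assume (i). Then $\|y^*\|$, $\|\Pi^*y^*\|$ and $|\Pi^*y^*|_T$ are equivalent norms on $\Y^*$. Take $Z=\Ran\Pi^*$ and recall that $\Xs=\X^*$. By Lemma \ref{lem:hump}(1), there are $s$ and $\eps$ such that no unit vector of $Z$ satisfies both $\|B^*x^*\|\le\eps$ and $|x^*|_s\le\eps$. This gives \eqref{obs}, and hence (ii). If $u$ vanishes on $(s,T]$, then $L_Tu\in\Ran U(T,s)$, so \eqref{range} follows.

In the parabolic case, Lemma \ref{lem:ev}(2) provides $t_1,\dots,t_n\in[0,s]$ such that
\[
M\|B\|\,\|\Pi\|\min_i\|V(t)-V(t_i)\|\le\tfrac12\quad\text{for all }t\in[0,s].
\]
Then \eqref{obs} yields $\|y^*\|\le2M(\|B^*\Pi^*y^*\|+\sum_i\|B^*V(t_i)\Pi^*y^*\|)$, which is (iii).
\end{proof}

\subsection{Compact evolution families}
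We now prove the criterion \eqref{crit}.

\begin{theorem}\label{thm:comp}
Let $\Pi\in\mathcal L(\X,\Y)$.
\begin{enumerate}
\item If $\Pi L_T$ has dense range and $\Pi B$ has finite corank, then $\Pi L_T$ is onto.
\item If $\X$ is reflexive, the evolution family is compact and $\Pi L_T$ is onto, then $\Pi B$ has finite corank.
\end{enumerate}
In particular, for a compact evolution family in a reflexive space, \eqref{linear} is exactly $L^1$-controllable if and only if it is approximately controllable and $B$ has finite corank.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dual}, $\|(\Pi L_T)^*y^*\|\ge\|(\Pi B)^*y^*\|$. If $\Pi B$ has finite corank, then Lemma \ref{lem:op}(2) shows that $\Pi L_T$ has closed range. This proves (1). Part (2) follows from \eqref{range} and Lemma \ref{lem:op}(2), because $\Pi U(T,s)$ is compact.
\end{proof}

The next theorem identifies exactly what is needed in place of reflexivity.

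\begin{theorem}\label{thm:sharp}
Let $\X$ be any Banach space and let the evolution family be compact. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every Banach space $\UU$ and every $B\in\mathcal L(\UU,\X)$, exact $L^1$-controllability of \eqref{linear} implies that $B$ has finite corank.
\item[(ii)] The quotient map $Q:\X^*\to\X^*/\overline{D(A(T)^*)}$ is strictly singular.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the two implications separately.

\step{1}{(ii) implies (i).} Suppose that $L_T$ is onto and $B$ has infinite corank. Fix $s\in(0,T)$ and $0<\eps<1/4$. By Lemma \ref{lem:op}(2) and (3), $B^*$ has norm at most $\eps$ on an infinite dimensional closed subspace of $\X^*$. By (ii) and Lemma \ref{lem:op}(3), this subspace contains an infinite dimensional subspace on which $Q$ has norm at most $\eps$. As $V(s)$ is compact, we find in the latter a unit vector $w$ with $\|V(s)w\|\le\eps$.

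Choose $x^*\in\Xs$ with $\|x^*-w\|\le2\eps$. Since $V(t)=U(s,t)^*V(s)$ for $t\le s$, we get
\[
\|x^*\|\ge\tfrac12,\qquad\|B^*x^*\|\le(1+2\|B\|)\eps,\qquad\sup_{t\le s}\|V(t)x^*\|\le C(1+2C)\eps .
\]
As $s$ and $\eps$ are arbitrary, Lemma \ref{lem:hump}(2) applies with $Z=\X^*$. This contradicts (ii).

\step{2}{(i) implies (ii).} Suppose that $\|w\|\le c_0\dist(w,\Xs)$ on an infinite dimensional subspace $W\subset\X^*$. With $\kappa=1/(2+2c_0)$, the triangle inequality gives
\begin{equation}\label{angle}
\|g+w\|\ge2\kappa\|g\|,\qquad g\in\Xs,\ w\in W.
\end{equation}
The space $\Xs$ lies in the closed span of the ranges of the compact operators $V(T-T/n)$, so it is separable. Let $(g_k)$ be dense in its unit sphere.

We choose $w_k\in W$ and $x_k\in\X$ inductively. Since $\dim W=\infty$, we can take $w_k\notin\operatorname{span}\{w_1,\dots,w_{k-1}\}$ vanishing at $x_1,\dots,x_{k-1}$. The norm of $g_k$ on $\bigcap_{j\le k}\ker w_j$ equals its distance from $\operatorname{span}\{w_1,\dots,w_k\}$, which is at least $2\kappa$ by \eqref{angle}. Take a unit vector $x_k$ in this intersection with $|\langle x_k,g_k\rangle|\ge\kappa$.

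Let $\UU$ be the closed span of the $x_k$, and let $B:\UU\to\X$ be the inclusion. Every $w_j$ vanishes on $\UU$, so $B$ has infinite corank. By construction, $\|B^*g\|\ge\kappa\|g\|$ for $g\in\Xs$. The semigroup $S_T(\cdot)$ is compact or analytic, hence norm continuous on $(0,\infty)$. Therefore $\Ran S_T(\tau)^*\subset\Xs$ for $\tau>0$. Lemma \ref{lem:ev} and the weak$^*$ lower semicontinuity of the norm now give
\[
|x^*|_T\ge\liminf_{\tau\downarrow0}\|B^*S_T(\tau)^*x^*\|\ge\kappa\liminf_{\tau\downarrow0}\|S_T(\tau)^*x^*\|\ge\kappa\|x^*\|
\]
for all $x^*\in\X^*$. Thus $L_T$ is onto, and (i) fails.
\end{proof}

\subsection{Analytic semigroups}
Without compactness, the corank of $B$ may be infinite (see Example \ref{ex:mem}). For analytic semigroups, the finite dimensional criteria extend as follows.

\begin{theorem}\label{thm:an}
Let $A$ generate an analytic semigroup on a complex reflexive space $\X$, and let $\mu\in\mathbb R$ exceed its growth bound. For every $T>0$, the following statements are equivalent.
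\begin{enumerate}
\item[(i)] The system \eqref{linear} is exactly $L^1$-controllable on $[0,T]$.
\item[(ii)] $\X=\sum_{k=0}^n(\mu-A)^{-k}\Ran B$ for some $n$.
\item[(iii)] $\X=D(A)+\Ran B$, and $\X=(\lambda-A)D(A)+\Ran B$ for every $\lambda\in\mathbb C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $A$ by $A-\mu$ does not change $\Ran L_T$. So we may assume that $\mu=0$ and that $S(\cdot)$ is exponentially stable. Then (R1)--(R3) hold. Put $R=A^{-1}$.

\step{1}{(i) implies (ii).} Let $\mathfrak A$ be the norm closure of the polynomials in $R$. The resolvent $(\lambda-A)^{-1}$ belongs to $\mathfrak A$ for small $\lambda$, by the Neumann series. By analytic continuation in $\mathcal L(\X)/\mathfrak A$, it belongs to $\mathfrak A$ on the component of the resolvent set that contains $0$. The Dunford integral gives $S(t)\in\mathfrak A$ for $t>0$.

By Theorem \ref{thm:imp}, $\X=\Ran B+\sum_i\Ran S(T-t_i)B$ with finitely many $t_i<T$. By Lemma \ref{lem:op}(1), this equality persists when each $S(T-t_i)$ is replaced by a sufficiently close polynomial in $R$. This proves (ii).

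\step{2}{(ii) implies (i).} If (i) fails, there are unit vectors $x_j^*$ with $B^*S(t)^*x_j^*\to0$ uniformly on $[0,T]$. These functions of $t$ are analytic and locally uniformly bounded in a sector. By Vitali's theorem, they tend to zero for every $t>0$. For $k\ge1$, dominated convergence gives
\[
\|B^*R^{*k}x_j^*\|\le\int_0^\infty\frac{t^{k-1}}{(k-1)!}\|B^*S(t)^*x_j^*\|\dd t\to0 .
\]
Also $B^*x_j^*\to0$. By Lemma \ref{lem:op}(1), (ii) fails.

\step{3}{(ii) and (iii) are equivalent.} This is a statement about the bounded pair $(R,B)$, known in Hilbert spaces \cite{Ta}. We include a proof. The range of $\zeta-R$ is $D(A)$ for $\zeta=0$, and $(\zeta^{-1}-A)D(A)$ otherwise. So (iii) says that $\Ran(\zeta-R)+\Ran B=\X$ for all $\zeta\in\mathbb C$. This follows from (ii), because $\zeta-R$ divides $\zeta^k-R^k$.

Conversely, assume (iii). For each $\zeta$ there is $M_\zeta$ such that
\begin{equation}\label{zeta}
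\|x^*\|\le M_\zeta\big(\|(\zeta-R^*)x^*\|+\|B^*x^*\|\big),\qquad x^*\in\X^*.
\end{equation}
Acting termwise, $R^*$ and $B^*$ induce operators $\widetilde R$ and $\widetilde B$ on $\ell^\infty(\X^*)/c_0(\X^*)$, where the norm is the upper limit of the norms of the terms. These operators also satisfy \eqref{zeta}. If (ii) fails, there are unit vectors $x_n^*$ with $\sum_{k\le n}\|B^*R^{*k}x_n^*\|\le1/n$. Hence the closed $\widetilde R$-invariant subspace $\bigcap_{k\ge0}\ker\widetilde B\widetilde R^k$ is nonzero. The restriction of $\widetilde R$ to it has an approximate eigenvalue $\zeta$, and this contradicts \eqref{zeta}.
\end{proof}

\subsection{Semigroups in Hilbert spaces}
In Hilbert spaces, no regularity of the semigroup is needed. In this subsection, adjoints are Hilbert space adjoints.

\begin{theorem}\label{thm:hil}
Let $\X$ and $\UU$ be complex Hilbert spaces, and let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $\X$. The following statements are equivalent.
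\begin{enumerate}
\item[(i)] The system \eqref{linear} is exactly $L^1$-controllable on $[0,T]$ for some $T$.
\item[(ii)] $\X=\Ran B+L_T\big(L^2(0,T;\UU)\big)$ for some $T$.
\item[(iii)] $\X=\Ran B+\Ran S(\delta)$ for some $\delta>0$, and there is $M>0$ such that
\begin{equation}\label{hautus}
\|x\|\le M\big(\|(\lambda-A^*)x\|+\|B^*x\|\big),\qquad \lambda\in\mathbb C,\ x\in D(A^*).
\end{equation}
\end{enumerate}
Moreover, (ii) at time $T$ implies (i) at time $T$, and (i) at time $T$ implies (ii) at every time $T'>T$.
\end{theorem}

\begin{proof}
Fix $\beta\ge0$ with $\|S(t)\|\le ce^{\beta t}$. For $x\in\X$, write $z(t)=S(t)^*x$ and $y(t)=B^*z(t)$. By duality, (i), (ii) and the range condition in (iii) are equivalent, respectively, to
\begin{align}
\|x\|&\le c\sup_{0\le t\le T}\|y(t)\|,\label{d1}\\
\|x\|&\le c\big(\|B^*x\|+\|y\|_{L^2(0,T)}\big),\label{d2}\\
\|x\|&\le M_1\big(\|B^*x\|+\|z(\delta)\|\big),\label{d3}
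\end{align}
where we may take $M_1\ge1$. Clearly \eqref{d2} implies \eqref{d1}.

\step{1}{(i) implies (iii).} The range condition is \eqref{range}. For $x\in D(A^*)$,
\[
z(t)=e^{\lambda t}x-\int_0^te^{\lambda(t-r)}S(r)^*(\lambda-A^*)x\dd r .
\]
Inserting this in \eqref{d1} gives \eqref{hautus} for $\operatorname{Re}\lambda\le\beta+1$. For $\operatorname{Re}\lambda\ge\beta+1$, the resolvent of $A^*$ is uniformly bounded, so \eqref{hautus} holds there too.

\step{2}{(i) at time $T$ implies (ii) at time $T'>T$.} By Step (1), \eqref{d3} holds. Take a nonzero $\chi\in C_c^1(0,\min\{\delta,T'-T\})$, and put
\[
x_\xi=\int e^{-i\xi r}\chi(r)z(r)\dd r,\qquad Y(t,\xi)=\int_0^{T'}e^{-i\xi r}\chi(r-t)y(r)\dd r .
\]
Then $B^*S(t)^*x_\xi=e^{i\xi t}Y(t,\xi)$ for $t\in[0,T]$. By \eqref{d1} and the Sobolev inequality in $t$,
\[
\|x_\xi\|^2\le c\int_0^T\big(\|Y(t,\xi)\|^2+\|\partial_tY(t,\xi)\|^2\big)\dd t .
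\]
Integrating over $\xi\in\mathbb R$ and using Plancherel's theorem, we get $\|\chi z\|_{L^2}\le c\|y\|_{L^2(0,T')}$. Since $z(\delta)=S(\delta-r)^*z(r)$ on the support of $\chi$, it follows that
\begin{equation}\label{final}
\|z(\delta)\|\le c\|y\|_{L^2(0,T')} .
\end{equation}
With \eqref{d3}, this gives \eqref{d2} at time $T'$.

\step{3}{A weighted estimate.} Assume \eqref{hautus}, and let $\|\cdot\|_2$ be the $L^2$ norm on $\mathbb R$. Let $w\in C^1(\mathbb R;\X)\cap C(\mathbb R;D(A^*))$ have compact support, and let $\sigma\in\mathbb R$. Applying \eqref{hautus} to $\widehat w(\xi)$ with $\lambda=\sigma+i\xi$, we obtain
\begin{equation}\label{const}
\|w\|_2\le M\big(\|w'+\sigma w-A^*w\|_2+\|B^*w\|_2\big).
\end{equation}
Put $\alpha=1/(8M^2)$ and $g(r)=(\alpha/\pi)^{1/4}e^{-\alpha r^2/2}$. Then $\|g\|_2=1$ and $\|2\alpha rg\|_2=\sqrt{2\alpha}=1/(2M)$. Let $v$ be a function of the same class as $w$, let $t_0\in\mathbb R$, and put $Pv=v'+\alpha(t-t_0)v-A^*v$. For $s\in\mathbb R$, choose $w(t)=g(t-s)v(t)$ and $\sigma=\alpha(s-t_0)$. Then
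\[
w'+\sigma w-A^*w=g(t-s)Pv-2\alpha(t-s)g(t-s)v .
\]
We insert this in \eqref{const} and take the $L^2$ norm in $s$. The last term contributes $\frac12\|v\|_2$ and is absorbed. Hence
\begin{equation}\label{carl}
\|v\|_2\le2M\big(\|Pv\|_2+\|B^*v\|_2\big).
\end{equation}

\step{4}{(iii) implies (ii).} In this step, $c$ does not depend on $n$. Let $x\in D(A^*)$ and $a_k=\|z\|_{L^2(k\delta,(k+1)\delta)}$. Applying \eqref{d3} to $z(t)$ in place of $x$ gives
\[
a_k\le M_1\big(\|y\|_{L^2(k\delta,(k+1)\delta)}+a_{k+1}\big).
\]
Also $\|z(\delta)\|\le ca_0$. Iterating, we find
\begin{equation}\label{iter}
\|x\|\le M_1\|B^*x\|+cM_1^{n+1}\big(a_n+n\|y\|_{L^2(0,n\delta)}\big).
\end{equation}
Let $T=2n\delta$ and $t_0=n\delta$, where $(n-1)\delta\ge1$. Take $\chi\in C_c^1(0,T)$ with $0\le\chi\le1$, $|\chi'|\le2$ and $\chi=1$ on $[1,T-1]$. For $v=\chi e^{-\alpha(t-t_0)^2/2}z$ we have $Pv=\chi'e^{-\alpha(t-t_0)^2/2}z$. So \eqref{carl} yields
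\[
e^{-\alpha\delta^2/2}a_n\le ce^{2\beta n\delta-\alpha(n\delta-1)^2/2}\|x\|+2M\|y\|_{L^2(0,T)} .
\]
We substitute this in \eqref{iter}. The resulting coefficient of $\|x\|$ on the right tends to zero as $n\to\infty$. For large $n$, we obtain \eqref{d2} on $D(A^*)$, and then on $\X$ by density.
\end{proof}

\begin{rem}
If the operators $S(t)$ are onto, for instance if $A$ generates a group, then $\|x\|\le c\|z(\delta)\|$ for every $\delta>0$. By \eqref{final}, the inequality \eqref{hautus} alone is then equivalent to exact controllability in some time, by $L^1$ controls or by $L^2$ controls.
\end{rem}

\section{Exact controllability of the semilinear system}\label{semi}
In this section, $\X$ is a real separable reflexive space, the evolution family is compact, and $\phi\in\PB$ is fixed.

\begin{Def}
Let $u\in L^1(J;\UU)$. A function $x:(-\infty,T]\to\X$ with $x_0=\phi$ and $x|_J\in PC(J;\X)$ is a \emph{mild solution} of \eqref{inc} if
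\begin{equation}\label{mild}
x(t)=U(t,0)\phi(0)+G(Bu+f)(t)+\sum_{\tau_k<t}U(t,\tau_k)I_k(x(\tau_k)),\qquad t\in J,
\end{equation}
for some $f$ in the set $N_F(x)=\{f\in L^1(J;\X):f(t)\in F(t,x_t)\text{ a.e.}\}$. The inclusion is \emph{exactly $L^1$-controllable} if every element of $\X$ is the value $x(T)$ of some mild solution for some such $u$.
\end{Def}

\begin{Assumption}\label{ass:F}
We impose the following conditions.
\begin{enumerate}
\item[(H1)] The map $F:J\times\PB\multimap\X$ has nonempty closed convex values.
\item[(H2)] For a.e. $t$, the map $F(t,\cdot)$ is u.h.c. For every $\psi\in\PB$, the map $F(\cdot,\psi)$ has a measurable selection.
\item[(H3)] There is $\gamma\in L^1(J)$ such that, for a.e. $t$, $\|v\|\le\gamma(t)$ for all $\psi\in\PB$ and $v\in F(t,\psi)$.
\item[(H4)] The maps $I_k:\X\to\X$ are continuous, and $\|I_k(x)\|\le d$ for all $x$ and $k$.
\end{enumerate}
\end{Assumption}

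The set $\mathcal W_\gamma$ is the image of a closed bounded convex subset of the reflexive space $L^2(J;\X)$ under $h\mapsto\sqrt\gamma\,h$. Hence it is convex and weakly compact in $L^1(J;\X)$. Its weak topology is metrizable, since $L^1(J;\X)$ is separable.

\begin{lem}\label{lem:nem}
Assume (H1)--(H3). Let $x$ and $x^n$ have initial history $\phi$ and belong to $PC(J;\X)$ on $J$. Then $N_F(x)$ is a nonempty convex subset of $\mathcal W_\gamma$. If $x^n\to x$ uniformly on $J$, $f_n\in N_F(x^n)$ and $f_n\to f$ weakly in $L^1(J;\X)$, then $f\in N_F(x)$.
\end{lem}

\begin{proof}
Suppose that $\psi_n(t)\to x_t$ in $\PB$ and $f_n(t)\in F(t,\psi_n(t))$ for a.e. $t$, and that $f_n\to f$ weakly. By Mazur's lemma, suitable convex combinations of the tails of $(f_n)$ converge to $f$ a.e. So, for a.e. $t$ and all $x^*\in\X^*$,
\[
\langle f(t),x^*\rangle\le\limsup_{n\to\infty}\langle f_n(t),x^*\rangle\le\sup_{v\in F(t,x_t)}\langle v,x^*\rangle .
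\]
By (H1) and the separation theorem, $f\in N_F(x)$. The last assertion follows by taking $\psi_n(t)=x^n_t$ and using (A1).

By (A2), there are step functions $\psi_n$ that converge a.e. to $t\mapsto x_t$. By (H2) and (H3), the map $F(\cdot,\psi_n(\cdot))$ has a selection $f_n\in\mathcal W_\gamma$. A subsequence converges weakly, and its limit belongs to $N_F(x)$. Convexity is clear.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:inc}
Let $\X$ be separable and reflexive, let the evolution family be compact, and assume (A1), (A2) and (H1)--(H4). Let $\Pi\in\mathcal L(\X,\Y)$ be onto. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $b\in\X$ and $\eps>0$, there are $u\in L^1(J;\UU)$ and a mild solution $x$ of \eqref{inc} such that
\[
\Pi x(T)=\Pi b\quad\text{and}\quad\|x(T)-b\|\le\eps .
\]
\item[(ii)] The system \eqref{linear} is approximately controllable on $J$, and $\Pi B$ has finite corank.
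\end{enumerate}
If $\Pi B$ has infinite corank, then the attainable outputs $\Pi x(T)$ form a meagre subset of $\Y$.

In particular, \eqref{inc} is exactly $L^1$-controllable if and only if \eqref{linear} is approximately controllable and $B$ has finite corank.
\end{theorem}

\begin{proof}
We divide the proof into four steps.

\step{1}{Necessity.} Put $\tau_0=0$, and define $H:\X^{m+1}\times L^\infty(J;\X)\to\X$ by
\[
H(\eta,h)=\sum_{k=0}^mU(T,\tau_k)\eta_k+G(\gamma h)(T).
\]
This operator is compact by Lemma \ref{lem:G}. By \eqref{mild}, every final state has the form $L_Tu+H(\eta,h)$, with $(\eta,h)$ in a fixed bounded set. A functional that vanishes on $\Ran L_T$ is therefore bounded on the set of final states. Under (i), this set is dense, so the functional is zero. Thus \eqref{linear} is approximately controllable.

Now suppose only that the set of attainable outputs is not meagre. By the open mapping theorem, $\Ran\Pi L_T+\Ran\Pi H=\Y$. By Lemma \ref{lem:op}(2), $\Ran\Pi L_T$ has a finite dimensional complement $\Y_0$. Let $\pi_0:\Y\to\Y/\Y_0$ be the quotient map. Then $\pi_0\Pi L_T$ is onto, so $\pi_0\Pi B$ has finite corank by Theorem \ref{thm:comp}(2). Hence $\Pi B$ has finite corank. This proves that (i) implies (ii), and also the assertion on meagre sets.

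\step{2}{Choice of the control.} Assume (ii), and fix $b$ and $\eps$. Let
\[
\mathcal K=\mathcal W_\gamma\times\{v\in\X:\|v\|\le d\}^m,
\]
with the product of the weak topologies. This set is convex, compact and metrizable. For $(f,\eta)\in\mathcal K$, put
\[
z(f,\eta)=b-U(T,0)\phi(0)-(Gf)(T)-\sum_{k=1}^mU(T,\tau_k)\eta_k .
\]
By Lemma \ref{lem:G} and the compactness of $U(T,\tau_k)$, the map $z$ is continuous into the norm topology of $\X$. So its range $\mathcal Z$ is compact.

Let $\rho>0$. By approximate controllability, finitely many open balls of radius $\rho$ with centres $L_Tu_i$ cover $\mathcal Z$. Let $(p_i)$ be a subordinate partition of unity on $\mathcal Z$, and put $\Xi(\zeta)=\sum_ip_i(\zeta)u_i$. Then $\|L_T\Xi(\zeta)-\zeta\|\le\rho$ on $\mathcal Z$. By Theorem \ref{thm:comp}(1), $\Pi L_T$ is onto. Let $\Theta$ be its right inverse from Lemma \ref{lem:op}(4), and define
\[
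\sigma(\zeta)=\Xi(\zeta)+\Theta\big(\Pi\zeta-\Pi L_T\Xi(\zeta)\big).
\]
The map $\sigma:\mathcal Z\to L^1(J;\UU)$ is continuous, and its second term has norm at most $c\rho$. For small $\rho$, we thus have
\begin{equation}\label{sel}
\Pi L_T\sigma(\zeta)=\Pi\zeta,\qquad\|L_T\sigma(\zeta)-\zeta\|\le\eps,\qquad\zeta\in\mathcal Z .
\end{equation}

\step{3}{The trajectory depends continuously on $(f,\eta)$.} For $(f,\eta)\in\mathcal K$, take $u=\sigma(z(f,\eta))$. With these $u$ and $f$, formula \eqref{mild} determines a function $x=x^{f,\eta}$ with history $\phi$, successively on the intervals between the impulse times.

Let $(f_n,\eta^n)\to(f,\eta)$ in $\mathcal K$, and let $u_n$ and $x^n$ be the corresponding controls and functions. Then $u_n\to u$ in $L^1(J;\UU)$. By Lemma \ref{lem:G}, $G(Bu_n+f_n)\to G(Bu+f)$ uniformly. Induction on $k$ gives $I_k(x^n(\tau_k))\to I_k(x(\tau_k))$ in norm. Hence $x^n\to x$ uniformly on $J$.

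\step{4}{The fixed point.} Define $\Gamma:\mathcal K\multimap\mathcal K$ by
\[
\Gamma(f,\eta)=N_F(x^{f,\eta})\times\big\{\big(I_k(x^{f,\eta}(\tau_k))\big)_{k=1}^m\big\}.
\]
By Lemma \ref{lem:nem} and Step (3), $\Gamma$ has nonempty convex values and closed graph. Theorem \ref{thm:fix} gives a fixed point $(f,\eta)$. Then $x=x^{f,\eta}$ is a mild solution, and $\eta_k=I_k(x(\tau_k))$ for all $k$. With $\zeta=z(f,\eta)$, formula \eqref{mild} gives $x(T)-b=L_T\sigma(\zeta)-\zeta$. So (i) follows from \eqref{sel}. The last assertion of the theorem is the case $\Pi=I$.
\end{proof}

\begin{rem}
If $\dim\Y<\infty$, then (i) is finite-approximate controllability (cf. \cite{Zu}), and the corank condition is automatic. With controls in $L^p$, $p>1$, no other case can occur. Indeed, $L_T$ is compact on $L^p$, so the attainable outputs lie in the range of a compact operator.
\end{rem}

For exact controllability, the uniform bounds in (H3) and (H4) can be relaxed.

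\begin{cor}\label{cor:sub}
Keep the hypotheses of Theorem \ref{thm:inc}, but replace the bounds in (H3) and (H4) by the following ones. For each $r>0$ there are $\gamma_r\in L^1(J)$ and $d_r\ge0$ such that $\|v\|\le\gamma_r(t)$ for $v\in F(t,\psi)$, $\|\psi\|_\PB\le r$, and $\|I_k(x)\|\le d_r$ for $\|x\|\le r$, and
\[
\liminf_{r\to\infty}\big(\|\gamma_r\|_{L^1}+d_r\big)/r=0 .
\]
If \eqref{linear} is approximately controllable and $B$ has finite corank, then \eqref{inc} is exactly $L^1$-controllable.
\end{cor}

\begin{proof}
Compose $F(t,\cdot)$ and $I_k$ with the radial retractions onto the balls of radius $r$. The new maps satisfy (H1)--(H4). We repeat Steps (2)--(4) above with $\Pi=I$ and $\sigma=\Theta$. This gives a solution of the truncated problem with $x(T)=b$. By Lemma \ref{lem:op}(4), \eqref{mild} and (A1),
\[
\sup_{t\in J}\big(\|x(t)\|+\|x_t\|_\PB\big)\le c\big(1+\|\gamma_r\|_{L^1}+d_r\big),
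\]
where $c$ does not depend on $r$. For a suitable $r$, the right hand side is at most $r$. Then $x$ solves \eqref{inc}.
\end{proof}

\section{Application}\label{app}
In this section, $\Delta$ is the Dirichlet Laplacian on $(0,\pi)$ and $w_n(\xi)=\sqrt{2/\pi}\sin n\xi$.

\begin{Ex}\label{ex:heat}
Let $a:J\to(0,\infty)$ be H\"older continuous and $\nu>0$. Consider
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&\partial_ty(t,\xi)\in a(t)\partial_\xi^2y(t,\xi)+(Bu(t))(\xi)+\Sign\Big(\int_{-\infty}^0e^{\nu\theta}y(t+\theta,\xi)\dd\theta\Big),\\
&y(\tau_k^+,\xi)-y(\tau_k,\xi)=\cos y(\tau_k,\xi),\quad k=1,\dots,m,\\
&y(t,0)=y(t,\pi)=0,\qquad y(\theta,\cdot)=\phi(\theta)\ \text{ for }\theta\le0,
\end{aligned}
\right.
\end{equation}
where $\Sign$ is the sign function with $\Sign(0)=[-1,1]$.
\end{Ex}

\step{1}{Abstract formulation.} Let $\X=L^q(0,\pi)$ with $1<q<\infty$, and $A(t)=a(t)\Delta$. Conditions (R1)--(R3) hold, and $U(t,s)=\exp\big((\int_s^ta)\Delta\big)$ is compact for $s<t$. Let $\PB$ consist of the strongly measurable $\psi$ with
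\[
\|\psi\|_\PB=\|\psi(0)\|+\int_{-\infty}^0e^{\nu\theta}\|\psi(\theta)\|\dd\theta<\infty .
\]
Let $F(t,\psi)$ be the set of measurable selections of $\xi\mapsto\Sign\big(\int_{-\infty}^0e^{\nu\theta}\psi(\theta)(\xi)\dd\theta\big)$. Conditions (H1), (H3) and (H4) are clear. Upper hemicontinuity follows from Fatou's lemma, applied along a.e. convergent subsequences. So Theorem \ref{thm:inc} applies.

\step{2}{A control operator of corank one.} Let $q=2$. As in \cite{Na,AMD}, let $\UU$ be the closed span of $\{w_n:n\ge2\}$ and $Bu=2(u,w_2)w_1+u$. Then $\Ran B=\{x:(x,w_1)=2(x,w_2)\}$. For $x^*=\sum_nc_nw_n$ and $\tau=\int_t^Ta$,
\[
B^*V(t)x^*=(2c_1e^{-\tau}+c_2e^{-4\tau})w_2+\sum_{n\ge3}c_ne^{-n^2\tau}w_n .
\]
This vanishes for all $t\in J$ only if $x^*=0$, so the linear system is approximately controllable. Hence \emph{the inclusion \eqref{heat} is exactly $L^1$-controllable in $L^2(0,\pi)$}.

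The same operator shows that Corollary \ref{cor:sub} does not extend to linear growth. If $a\equiv1$, $I_k=0$ and $F(t,\psi)=\{-3(\psi(0),w_1)w_1\}$, then $(x(t),w_1-2w_2)$ does not depend on the control.

\step{3}{Localized controls.} Let $\omega,\omega'\subset(0,\pi)$ have positive measure. Let $B:L^q(\omega)\to\X$ be extension by zero, and let $\Pi:\X\to L^q(\omega')$ be restriction. For $t<T$, the function $V(t)x^*$ is real analytic, so the linear system is approximately controllable. The operator $\Pi B$ has finite corank exactly when $\omega'\setminus\omega$ is a null set. Therefore \emph{every target for \eqref{heat} can be attained exactly on $\omega'$ and approximately on $(0,\pi)$ if and only if $\omega'\subset\omega$ up to a null set}. In particular, exact $L^1$-controllability holds if and only if $\omega$ has full measure.

\begin{Ex}\label{ex:L1}
Let $\X=L^1(0,\pi)$ and $A(t)=a(t)\Delta$. Let $\omega$ be a dense open subset of $(0,\pi)$, which may have arbitrarily small measure, and let $B:L^1(\omega)\to\X$ be extension by zero. For $x^*\in L^\infty(0,\pi)$ and $t<T$, the function $V(t)x^*$ is continuous, and it tends weak$^*$ to $x^*$ as $t\uparrow T$. Hence
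\[
|x^*|_T\ge\sup_{t<T}\|V(t)x^*\|_{L^\infty(\omega)}=\sup_{t<T}\|V(t)x^*\|_{L^\infty(0,\pi)}\ge\|x^*\| .
\]
So \eqref{linear} is exactly $L^1$-controllable, although $B$ has infinite corank when $|\omega|<\pi$. This is the heat kernel analogue of Bonsall's decomposition of integrable functions into Poisson kernels \cite{Bo}. It shows that reflexivity cannot simply be omitted from Theorem \ref{thm:comp}(2).
\end{Ex}

\begin{Ex}\label{ex:mem}
Consider the heat equation with fading memory
\[
\partial_ty=\Delta y+w+u,\qquad w(t)=\int_{-\infty}^te^{-(t-s)}\Delta y(s)\dd s .
\]
We have $\partial_tw=-w+\Delta y$. In the variables $y$ and $v=w-y$, the equation takes the form \eqref{linear} on $\X=L^q(0,\pi)^2$, $1<q<\infty$, with $\UU=L^q(0,\pi)$ and
\[
A(y,v)=(\Delta y+y+v,\,-2y-2v),\qquad D(A)=D(\Delta)\times L^q,\qquad Bu=(u,-u).
\]
The operator $A$ is a bounded perturbation of $\operatorname{diag}(\Delta,0)$, so it generates an analytic semigroup. Clearly $D(A)+\Ran B=\X$. The range of $B$ is the kernel of the map $(y,v)\mapsto y+v$, and this map sends $(\lambda-A)(y,v)$ to $(\lambda+1)(y+v)-\Delta y$. These values fill $L^q$: take $y=0$ if $\lambda\ne-1$, and invert $\Delta$ if $\lambda=-1$.

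By Theorem \ref{thm:an}, the temperature $y(T)$ and the memory term $w(T)$ can both be prescribed exactly, in any time, by a control in $L^1(J;L^q)$. Here $B$ has infinite corank, so compactness cannot be omitted from Theorem \ref{thm:comp}(2) either.
\end{Ex}

\section{Conclusions}
In this article, we determined what the lack of compactness of \eqref{G} on $L^1$ contributes to exact controllability. For compact semigroups and compact parabolic families in reflexive spaces, it turns approximate controllability into exact controllability precisely when $B$ has finite corank. We found the exact range of validity of this criterion in general Banach spaces, and we extended it to the inclusion \eqref{inc} under the hypotheses of Theorem \ref{thm:inc}. Without compactness, we obtained criteria of Kalman and Hautus type for analytic semigroups in reflexive spaces, and a criterion of Hautus type for arbitrary semigroups in Hilbert spaces. We have not treated inclusions with a noncompact evolution family, nor frequency criteria for general semigroups outside Hilbert spaces.

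\end{document}
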